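# Householder Meets Laplace: The Best Independent Residuals

Claude

*Autonomous unpublished manuscript*

**Summary.** In regression with normal errors, Householder reflections turn the $n$ residuals into $n-p$ independent ones. Suppose the errors have some other known density $f$ with finite variance. One can still compute $n-p$ residuals that are exactly i.i.d. with density $f$. How close can they be to the true errors? We show that the least total mean squared error is $(\kappa(f)+o(1))p$ whenever the leverages tend to zero, whether or not $p$ stays bounded, and we give a formula for $\kappa(f)$.

Adjusting the estimate of the regression coefficients, which is what the Householder formula does, always costs twice the reciprocal of the Fisher information per parameter. Among densities with finite information, this is optimal only for the normal. For the others one does better by following it with a nonlinear, measure-preserving rotation. For Student's problem with Laplace errors, the Householder formula has limiting error $4$ and gives dependent residuals, while the best independent residuals have limiting error $4/\pi$.

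## 1. Introduction.

**Independent residuals.** Take $n$ normal observations with unknown mean, and let $R_j=Y_j-\overline Y$. Elton and Gardner [3] obtain from one Householder reflection the variables

$$W_j=R_{j+1}-\frac{R_1}{\sqrt n+1},\qquad j=1,\dots,n-1,\tag{1}$$

which have exactly the joint distribution of $n-1$ of the errors. They are also very near those errors. The sum of all $n-1$ mean squared differences is $2\sigma^2(1-1/\sqrt n)$, which stays bounded as $n$ grows.

Without normality the $W_j$ are merely uncorrelated, and another linear formula will not help. By the Darmois–Skitovich theorem [8, Chapter 3], independent linear forms in non-normal i.i.d. variables use disjoint sets of those variables, so there are at most $n/2$ independent contrasts. We therefore allow nonlinear formulas, and ask how well they can do.

***Regression Setup:*** $Y=X\beta+\varepsilon$, where $X$ is $n\times p$ of rank $p<n$ and $\beta$ is unknown. The $\varepsilon_i$ are i.i.d. with a known density $f$, distribution function $F$, mean zero and variance $\sigma^2<\infty$. The least squares residual vector is $R=Y-X\hat\beta$. As in [3], $A^{(p)}$ and $A_{(p)}$ are the first $p$ and the last $n-p$ rows of $A$.

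Call a random vector in $\mathbb R^{n-p}$ a *sample* if its components are i.i.d. with density $f$. By *independent residuals* we mean a sample $W$ that is a Borel function of $R$. (A statistic is a function of $R$ exactly when it is unaffected by changing $\beta$.) The *error* of $W$ is $E|W-\varepsilon_{(p)}|^2$, and $\Delta(X,f)$ is the infimum of the error over all independent residuals.

The independent residuals of [3] have the special form

$$W=R_{(p)}+X_{(p)}v=Y_{(p)}-X_{(p)}\beta^*,\qquad \beta^*=\hat\beta-v,$$

with $v$ linear in $R$. Call any independent residuals of this form, with $v$ a Borel function of $R$, a *refit*.

**Proposition 1.** *A refit exists for every $X$ and every $f$.*

This preliminary fact is assembled from old ideas: Pitman's conditioning on the residuals [12], Durbin's replacement of an estimate by a fresh draw from its distribution [2], and conditional probability integral transformations [10, 13]. Our subject is the size of the error.

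**The cost of independence.** Let $h_1,\dots,h_n$ be the leverages, the diagonal entries of $X(X^TX)^{-1}X^T$. Limits are taken with $f$ fixed, along any sequence of designs for which

$$\eta^2:=\frac1p\sum_{i=1}^n h_i^2\longrightarrow 0.\tag{2}$$

This holds if the largest leverage tends to zero. For equal leverages it says just that $p=o(n)$.

If $f$ is absolutely continuous, let $\psi=-f'/f$ be the score and $\mathcal I=\int\psi^2f$ the Fisher information. Otherwise put $\mathcal I=\infty$.

**Theorem 2.** *Every sequence of refits has error $(2/\mathcal I+o(1))p$. The least error among all functions of $R$, with no requirement on their distribution, is $(1/\mathcal I+o(1))p$.*

One might conclude that independence doubles the error. The true cost is usually smaller, and it depends on more than $\mathcal I$. When $\mathcal I<\infty$, let

$$La=-a''+\psi a'$$

be the non-negative self-adjoint operator on $L^2(f)$ with quadratic form $\int (a')^2f$; section 3 gives the precise definition. Let $\nu$ be the spectral measure of $L$ at the unit vector $\varphi=\psi/\sqrt{\mathcal I}$. If $L$ has an orthonormal basis of eigenfunctions, $\nu$ puts the squared coefficients of $\varphi$ at the eigenvalues. Define

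$$\kappa(f)=-\frac2\pi\int_0^\infty\log\left(\int\frac{t^2\lambda^2}{1+t^2\lambda^2}\,d\nu(\lambda)\right)dt,\tag{3}$$

and put $\kappa(f)=0$ when $\mathcal I=\infty$. Here is the main result.

**Theorem 3.** *For every density $f$ with mean zero and finite variance, and every sequence of designs satisfying (2),*

$$\frac{\Delta(X,f)}{p}\longrightarrow\kappa(f).$$

The residuals that approach this bound are exactly i.i.d. for each $n$. They come from starting at a refit and solving an explicit differential equation, (10) below, for unit time.

Informally, a sample carries one linear statistic for each centered function in $L^2(f)$, and not knowing $\beta$ destroys the one belonging to $\psi$. A refit replaces that statistic by fresh noise and leaves the orthogonal ones alone. But a statistic built from a rapidly varying function can be changed by moving the data very little. So it pays to rotate the statistics, sending part of the noise into those cheaper directions. The operator $L$ records what each direction costs.

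**Corollary 4.** *If $\mathcal I<\infty$, then $1/\mathcal I<\kappa(f)\le 2/\mathcal I$, with equality on the right if and only if $f$ is normal. Thus, among these densities, refitting is asymptotically optimal only for the normal. The infimum of $\mathcal I\kappa(f)$ over these densities is $1$.*

**Corollary 5.** *For the Laplace density $f(x)=\frac12e^{-|x|}$, $\kappa(f)=4/\pi$.*

For Student's problem with Laplace errors, the limits compare as follows.

| Residuals | Exactly i.i.d. Laplace? | Limiting error |
|---|---|---|
| Householder formula (1) | no | $4$ |
| Any refit | yes | $2$ |
| Best independent residuals | yes | $4/\pi\approx1.273$ |
| Best unrestricted function of $R$ | no | $1$ |

*Remark.* Some condition like (2) is needed. Take normal errors and $p$ groups of fixed size $k$, each with its own mean, and drop one observation per group. Then $\eta^2=1/k$, and using (1) in each group gives error $2\sigma^2(1-k^{-1/2})p$, whereas $\kappa=2\sigma^2$. Note also that $f$ is assumed completely known. Unlike (1), our constructions use its scale.

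**Earlier work.** The error criterion is Theil's [14]. He minimized it over *linear* functions of $R$ with covariance $\sigma^2I_{n-p}$, obtaining the BLUS residuals, whose error under (2) is $(2\sigma^2+o(1))p$. Since $1/\mathcal I\le\sigma^2$, our results show that for every non-normal $f$ one can have exact independence and a smaller limiting error as well.

Estimators required to have the distribution of their target have been studied in image restoration and in empirical Bayes; see [7] for a recent account. Blau and Michaeli [1] observed that posterior sampling meets the requirement at twice the least mean squared error, and this is the factor in Theorem 2. Freirich, Michaeli and Meir [4] showed that the least excess error is the squared Wasserstein distance between the law of the target and that of its conditional mean. They evaluated it for Gaussian models, noted that posterior sampling can be suboptimal, and gave a general lower bound from Gelbrich's covariance inequality [5].

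In our problem that distance is between non-Gaussian laws in dimension $n-p$, and Theorem 3 amounts to finding its asymptotic value. For Laplace errors, the covariance bound and the factor two only place the constant between $4-2\sqrt2\approx1.17$ and $2$.

Two further borrowed ideas guide the proof. One is the linearization of quadratic transport cost by $L^{-1}$, as in Otto and Villani [11]. The other is Khmaladze's use of unitary operators to rotate residuals and their limiting processes; see [9] and the references there.

## 2. Refitting.

Everything depends on $X$ only through its column space, so assume $X^TX=I_p$. Put $m=n-p$ and $\xi=\varepsilon_{(p)}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $col(X_{(p)})$, and let $r$ be its rank.

*Proof of Proposition 1.* Let $A\in\mathbb R^{m-r}$ and $A_2\in\mathbb R^r$ be the coordinates of $(I_m-\Pi)\xi$ and of $\Pi\xi$, in bases of the two subspaces. Since $(I_m-\Pi)\xi=(I_m-\Pi)R_{(p)}$, the vector $A$ is a linear function of $R$, of rank $m-r$. Complete it to linear coordinates $(A,A_1)$ for $R\in col(X)^\perp$, with $A_1\in\mathbb R^r$. Both $(A,A_1)$ and $(A,A_2)$ have densities.

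Apply to each component of $A_1$ its conditional distribution function, given $A$ and the earlier components. This produces $r$ independent uniform variables, independent of $A$. Feed them to the successive conditional quantile functions of $A_2$ given $A$. The result $A_2^*$ is a function of $R$, and $(A,A_2^*)$ is distributed like $(A,A_2)$. The vector $W$ with coordinates $(A,A_2^*)$ is therefore a sample, and $W-R_{(p)}\in col(X_{(p)})$. □

In Student's problem, take $A_1=Y_1-\overline{Y_{(1)}}$ and let $A_2$ be the average of $\xi$. For normal errors the construction gives $A_2^*=A_1/\sqrt n$, and matching quantiles in reverse order gives $-A_1/\sqrt n$. These are the two Householder sign choices in [3].

Now some notation for the estimates. Let $H=X_{(p)}X_{(p)}^T$ and $\tau=h_1+\dots+h_p$, so $\tau\le p\eta$ by Cauchy–Schwarz. We have $0\le H\le\Pi$ and $\operatorname{tr}H=p-\tau$. Hence $p-\tau\le r\le p$ and $\operatorname{tr}(\Pi-H)^2\le\operatorname{tr}(\Pi-H)\le\tau$. It follows that

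$$\frac rp\to1,\qquad \frac\tau r\to0,\qquad \theta:=\frac1r\sum_i\Pi_{ii}^2\le\frac{2p\eta^2+2\tau}{r}\to0 .$$

For random vectors in $\mathbb R^m$, write $(U,V)=r^{-1}E[U^TV]$ and $\|U\|^2=(U,U)$. Write $U\approx V$ when $\|U-V\|\to0$. For functions on the line, write $\langle a,b\rangle=\int abf$, with norm $\|a\|_f$, and call $a$ *centered* if $\langle a,1\rangle=0$. Functions are applied to vectors componentwise, and vectors are multiplied componentwise. Constants $C$ do not depend on the design.

If $x$ is a sample and $a,b$ are centered, then

$$(\Pi a(x),\Pi b(x))=\langle a,b\rangle.\tag{4}$$

Call two samples $x,w$ *close* if $\|w-x\|$ stays bounded along the sequence of designs. Nothing else is assumed about their joint distribution. A *test vector* for the pair is a vector $y=\Pi c(x)+\Pi\tilde c(w)$, where $c,\tilde c\in L^2(f)$ are fixed and centered.

**Lemma 6.** *Let $x,w$ be close samples and $y$ a test vector. Let $g$ be bounded and uniformly continuous, and let $a$ have bounded first and second derivatives. Then*

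*(i) $g(x)y\approx g(w)y$;*

*(ii) $\Pi[g(x)y]\approx\langle g,1\rangle y$;*

*(iii) $(y,a(w)-a(x))=(a'(x)y,\,w-x)+o(1)$.*

*Proof.* Each expression is Lipschitz in $y$, uniformly along the sequence. So by (4) we may assume that $c,\tilde c$ are bounded. Since $\sum_l\Pi_{il}^2=\Pi_{ii}$, expanding the fourth moment of a sum of independent centered terms gives $Ey_i^4\le C\Pi_{ii}^2$. Thus

$$r^{-1}E\sum_i y_i^4\le C\theta.\tag{5}$$

For every $\epsilon>0$ there is a $C_\epsilon$ with $|g(s)-g(t)|^2\le\epsilon+C_\epsilon|s-t|$. By (5) and Cauchy–Schwarz,

$$\|(g(x)-g(w))y\|^2\le\epsilon\|y\|^2+C_\epsilon\|w-x\|\sqrt{C\theta},$$

which proves (i).

Next, $|a(t)-a(s)-a'(s)(t-s)|\le C\min(|t-s|,|t-s|^2)\le C|t-s|^{3/2}$. By (5) and Hölder's inequality, the two inner products in (iii) differ by at most $C\theta^{1/4}\|w-x\|^{3/2}$.

For (ii), part (i) reduces us to $y=\Pi c(x)$, and we may assume $g$ is centered. Write

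$$g(x_i)y_i=\Pi_{ii}\,g(x_i)c(x_i)+u_i,\qquad u_i=g(x_i)\sum_{l\ne i}\Pi_{il}c(x_l).$$

The first terms form a vector of squared norm at most $C\theta$. By independence, $Eu_i^2\le C\Pi_{ii}$, and $Eu_iu_k=\Pi_{ik}^2\langle g,c\rangle^2$ for $i\ne k$. Using $|\Pi_{ik}|\le(\Pi_{ii}+\Pi_{kk})/2$,

$$\|\Pi u\|^2=\frac1r\sum_{i,k}\Pi_{ik}Eu_iu_k\le C\theta+\frac Cr\sum_{i,k}|\Pi_{ik}|^3\le 2C\theta.\qquad\square$$

The next lemma identifies what is lost by not knowing $\beta$.

**Lemma 7.** *Assume $\mathcal I<\infty$. If $U$ is a function of $R$ and $\|U\|$ stays bounded, then $(U,\Pi\varphi(\xi))\to0$.*

*Proof.* Since $f'$ is integrable, $\psi$ is centered, and the density $q(y)=\prod_{i=1}^n f(y_i)$ has the integrable weak gradient $-\psi(y)q(y)$. Its translates are therefore differentiable in $L^1$. The integral of a bounded function of the residuals against $q(y+tXv)$ does not depend on $t$, for any $v\in\mathbb R^p$. Differentiating gives $E[X^T\psi(\varepsilon)\mid R]=0$.

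So $S=X_{(p)}X^T\psi(\varepsilon)$ satisfies $(U,S)=0$. Finally,

$$\Pi\psi(\xi)-S=(\Pi-H)\psi(\xi)-X_{(p)}X^{(p)T}\psi(\varepsilon^{(p)})$$

has squared norm at most $2\mathcal I\tau/r\to0$. □

*Proof of Theorem 2.* Let $W$ be a refit and $\delta=W-\xi$. Then $\delta\in col(X_{(p)})$, so $\delta=\Pi W-\Pi\xi$. By (4), $\|\delta\|\le2\sigma$. Thus $W$ and $\xi$ are close, and $\delta$ is itself a test vector.

Let $a$ be a $C_c^\infty$ function minus its mean. Put $z=\Pi a(W)-\Pi a(\xi)$, and consider the test vector $y=z-\langle a',1\rangle\delta$. Since $\Pi$ fixes $y$ and $\delta$, Lemma 6(iii) and (ii) give

$$(y,z)=(a'(\xi)y,\delta)+o(1)=\langle a',1\rangle(y,\delta)+o(1).$$

This says $\|y\|\to0$, that is,

$$\Pi a(W)-\Pi a(\xi)\approx\langle a',1\rangle\,\delta.\tag{6}$$

In particular $|\langle a',1\rangle|\limsup\|\delta\|\le2\|a\|_f$. Huber's characterization [6, section 4.4] states that $\mathcal I$, finite or not, is the supremum of $\langle a',1\rangle^2/\|a\|_f^2$ over $a\in C_c^1$ with $\|a\|_f>0$. Mollifying allows $C_c^\infty$ here, and centering only decreases $\|a\|_f$. So if $\mathcal I=\infty$, then $\delta\approx0$ and both assertions follow.

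If $\mathcal I<\infty$, then $\langle a',1\rangle=\langle a,\psi\rangle$. By (4) we may let $a\to\varphi$ in $L^2(f)$ in (6), obtaining

$$\sqrt{\mathcal I}\,\delta\approx\Pi\varphi(W)-\Pi\varphi(\xi).\tag{7}$$

The vectors on the right have norm one and are asymptotically orthogonal by Lemma 7. Hence $\|\delta\|^2\to2/\mathcal I$.

For the second assertion, put $U=W-\Pi\varphi(W)/\sqrt{\mathcal I}$. By (7), $U-\xi\approx-\Pi\varphi(\xi)/\sqrt{\mathcal I}$, so $\|U-\xi\|^2\to1/\mathcal I$. For any other function $\tilde U$ of $R$ with $\|\tilde U-\xi\|$ bounded, Lemma 7 gives $\|\tilde U-\xi\|^2=\|\tilde U-U\|^2+\|U-\xi\|^2+o(1)$. □

## 3. Rotating.

Proposition 1 and Theorem 2 settle Theorem 3 when $\mathcal I=\infty$. Assume from now on that $\mathcal I<\infty$, so that $f$ is continuous and $G=\{f>0\}$ is open.

Let $Da=a'$, defined for those $a\in L^2(f)$ that are locally absolutely continuous on $G$ and have $a'\in L^2(f)$. This is a closed, densely defined operator, and by definition $L=D^*D$. Recall that a *core* for an operator is a subspace dense in its domain for the graph norm.

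**Lemma 8.** *(i) $C_c^\infty(G)$ is a core for $D$.*

*(ii) The functions $g=\gamma(F)/f$ with $\gamma\in C_c^\infty(F(G))$, taken to be zero off $G$, form a core for $D^*$. For these, $D^*g=-\gamma'(F)$.*

*(iii) $D^*=L^{1/2}J$, where $J$ is an isometry of $L^2(f)$ onto $(\ker L)^\perp$, and $D^*1=\psi$. Consequently $D^*$ is one-to-one, $\nu(\{0\})=0$, and $\int\lambda^{-1}d\nu=1/\mathcal I$.*

*Proof.* (i) By truncation and dominated convergence, it suffices to approximate a bounded $a$ that vanishes outside finitely many components of $G$. Multiply it by compactly supported cutoffs $\chi$ that tend to one on these components and have $\int(\chi')^2f\to0$, and then mollify. Such cutoffs clearly exist at an infinite endpoint. At a finite endpoint $x_0$ we have $f(x_0)=0$ and $(\sqrt f)'\in L^2(dx)$, so $f(x)=o(|x-x_0|)$ by Cauchy–Schwarz. A cutoff that is linear between distances $\epsilon$ and $2\epsilon$ from $x_0$ then works.

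(ii) $F$ is a $C^1$ diffeomorphism of $G$ onto $F(G)$, so the functions $\gamma(F)$ are dense in $C_c^1(G)$. Let $D_0g=-\gamma'(F)$ on the stated domain, which is dense in $L^2(f)$. The equation $D_0^*a=u$ says that $-\int a\,(\gamma\circ F)'\,dx=\int u\,(\gamma\circ F)\,dx$ for all $\gamma$, that is, $u$ is the weak derivative of $a$ on $G$. So $D_0^*=D$, and $D^*$ is the closure of $D_0$.

(iii) The range of $D$ contains $C_c^\infty(G)$, so it is dense, and the polar decomposition of $D$ gives $D^*=L^{1/2}J$. Integration by parts gives $\langle Da,1\rangle=\langle a,\psi\rangle$ on the core in (i), so $D^*1=\psi$. Thus $\|L^{-1/2}\psi\|_f=\|J1\|_f=1$. □

For a positive definite $d\times d$ matrix $B$ and a vector $b$ with $|b|\le1$, put

$$Q(B,b)=2\operatorname{tr}B-2\operatorname{tr}\left[\big(B(I_d-bb^T)B\big)^{1/2}\right].$$

The key lemma bounds $\Delta$ on both sides by this one continuous function.

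**Lemma 9.** *Let $a_1,\dots,a_d$ be centered and orthonormal in $L^2(f)$, and let $b_j=\langle a_j,\varphi\rangle$.*

*(i) If the $a_j$ are in the domain of $D$ and the matrix $N=(\langle a_j',a_k'\rangle)$ is non-singular, then $\liminf\Delta/p\ge Q(N^{-1},b)$.*

*(ii) If $a_j=D^*g_j$ and $\varphi$ is in the span of the $a_j$, then $\limsup\Delta/p\le Q(B,b)$, where $B=(\langle g_j,g_k\rangle)$.*

We first deduce Theorem 3, with the help of one calculation. For a random variable $s\ge0$ with finite mean, let

$$K(s)=-\frac2\pi\int_0^\infty\log E\!\left[\frac{t^2}{t^2+s^2}\right]dt .$$

Thus $\kappa(f)=K(1/\lambda)$, where $\lambda$ has distribution $\nu$.

**Lemma 10.** *(i) $Es\le K(s)\le2Es$. The first inequality is strict unless $s=0$, and the second is strict unless $s$ is constant.*

*(ii) $K$ is continuous under convergence in $L^1$.*

*(iii) If $s$ equals $s_j>0$ on disjoint events of probability $b_j^2$, $j=1,\dots,d$, and is zero elsewhere, then $K(s)=Q(\operatorname{diag}(s_j),b)$.*

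*Proof.* By $-\log(1-y)\ge y$ and Jensen's inequality,

$$E\frac{s^2}{t^2+s^2}\le-\log E\frac{t^2}{t^2+s^2}\le E\log\Big(1+\frac{s^2}{t^2}\Big).$$

The outer terms integrate over $t>0$ to $\frac\pi2Es$ and $\pi Es$. This gives (i), with its cases of equality. Under $L^1$ convergence, the middle and right terms converge for each $t$, and so does the integral of the right term. The generalized dominated convergence theorem gives (ii).

For (iii), let $B=\operatorname{diag}(s_j)$. The formula for the determinant of a rank-one perturbation gives

$$E\frac{t^2}{t^2+s^2}=1-\sum_j\frac{b_j^2s_j^2}{t^2+s_j^2}=\frac{\det\big(I_d+t^{-2}B(I_d-bb^T)B\big)}{\det(I_d+t^{-2}B^2)} .$$

Now use the standard identity $\int_0^\infty\log\det(I_d+t^{-2}M)\,dt=\pi\operatorname{tr}M^{1/2}$ for $M\ge0$, which follows by diagonalizing $M$. □

*Proof of Theorem 3.* Partition an interval $[1/M,M]$ into short intervals, and let $\Lambda_1,\dots,\Lambda_d$ be those of positive $\nu$-measure. Put

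$$a_j=\nu(\Lambda_j)^{-1/2}\,\mathbf 1_{\Lambda_j}(L)\varphi.$$

These are orthonormal and lie in the domain of $L$. They are centered because $1\in\ker L$. Also $b_j^2=\nu(\Lambda_j)$, and $N$ is diagonal, with $N_{jj}$ the $\nu$-average of $\lambda$ over $\Lambda_j$. Lemmas 9(i) and 10(iii) give $\liminf\Delta/p\ge K(s_-)$, where $s_-=1/N_{jj}$ on $\Lambda_j$ and $s_-=0$ elsewhere.

Now add the complement of $[1/M,M]$ in $(0,\infty)$ as one more set, if it has positive measure. Then $\varphi$ is in the span of the $a_j$. By Lemma 8(iii), $a_j=D^*g_j$ with $Jg_j=L^{-1/2}a_j$. So $B$ is diagonal, with $B_{jj}$ the $\nu$-average of $1/\lambda$ over $\Lambda_j$. Lemmas 9(ii) and 10(iii) give $\limsup\Delta/p\le K(s_+)$, where $s_+=B_{jj}$ on $\Lambda_j$.

Let $M\to\infty$, with intervals of length at most $M^{-3}$. Since $1/\lambda$ is $\nu$-integrable, both $s_-$ and $s_+$ tend to $1/\lambda$ in $L^1(\nu)$. By Lemma 10(ii), both bounds tend to $\kappa(f)$. □

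*Proof of Lemma 9(i).* By Lemma 8(i), followed by centering and Gram–Schmidt, we may assume that each $a_j$ is a $C_c^\infty$ function plus a constant. Let $W$ be any independent residuals and $\delta=W-\xi$. Only subsequences with $\|\delta\|$ bounded matter, so assume $W$ and $\xi$ are close.

Put $B=N^{-1}$, and define

$$z_j=\Pi a_j(W)-\Pi a_j(\xi),\qquad y_j=\sum_kB_{jk}z_k,\qquad T=\sum_j(y_j,z_j),\qquad V=\sum_ja_j'(\xi)y_j .$$

The $y_j$ are test vectors. Lemma 6(iii) gives $(V,\delta)=T+o(1)$. Lemma 6(ii), with $g=a_j'a_k'$, gives

$$\|V\|^2=\sum_{j,k}N_{jk}(y_j,y_k)+o(1)=T+o(1).$$

Therefore

$$\|\delta\|^2\ge2(V,\delta)-\|V\|^2=T+o(1).\tag{8}$$

Let $u_j=\Pi a_j(W)$ and $v_j=\sum_kB_{jk}\Pi(a_k-b_k\varphi)(\xi)$. Expand $T$ using (4). Since $u_j$ is a function of $R$, Lemma 7 allows us to insert the terms $b_k\varphi$, and we get

$$T=2\operatorname{tr}B-2\sum_j(u_j,v_j)+o(1).\tag{9}$$

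By (4), the $u_j$ are orthonormal and the $v_j$ have Gram matrix $\Gamma=B(I_d-bb^T)B$. Applying the same orthogonal matrix to both lists leaves $\sum_j(u_j,v_j)$ unchanged. So we may diagonalize $\Gamma$, and Cauchy–Schwarz gives $\sum_j(u_j,v_j)\le\operatorname{tr}\Gamma^{1/2}$. (This step is the inequality underlying [5] and [14].) Together with (8), (9) and $r/p\to1$, this proves (i). □

*Proof of Lemma 9(ii).* First suppose that $g_j=\gamma_j(F)/f$ are in the core of Lemma 8(ii), with $a_j=-\gamma_j'(F)$ orthonormal. They are automatically centered. For now, do not assume that $\varphi$ is in their span.

Let $O$ be a $d\times d$ orthogonal matrix of determinant one, and write $O=e^\Omega$ with $\Omega$ skew-symmetric. Starting from a refit $x(0)=W$, solve

$$\dot x_i=\sum_{j,k}\Omega_{jk}\,g_j(x_i)\sum_{l\ne i}\Pi_{il}\,a_k(x_l),\qquad i=1,\dots,m.\tag{10}$$

*The flow preserves the distribution.* In the coordinates $u_i=F(x_i)$, equation (10) is

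$$\dot u_i=-\sum_{j,k}\Omega_{jk}\,\gamma_j(u_i)\sum_{l\ne i}\Pi_{il}\,\gamma_k'(u_l).$$

This vector field is smooth and bounded. Its $i$th component vanishes unless $u_i$ is in a fixed compact subset of $F(G)$. So its flow exists for all time and preserves $F(G)^m$, which has full measure in the unit cube. The divergence is

$$-\sum_{i\ne l}\sum_{j,k}\Pi_{il}\Omega_{jk}\,\gamma_j'(u_i)\gamma_k'(u_l).$$

Interchanging $(i,j)$ with $(l,k)$ changes its sign, so it is zero. By Liouville's theorem, $x(t)$ is exactly a sample for every $t$. It is also a function of $R$.

*The flow rotates the statistics.* Put $Z_k(t)=\Pi a_k(x(t))$, and let $d\times d$ matrices act on the list $Z=(Z_1,\dots,Z_d)$. Restoring the term $l=i$ in (10) changes $\dot x_i$ by at most $C\Pi_{ii}$, so

$$\dot x\approx\sum_jg_j(x)(\Omega Z)_j.\tag{11}$$

Hence $\|\dot x\|$ is bounded, and $x(t)$ is close to $W$ for $0\le t\le1$. The functions $a_k'g_j$ are continuous with compact support, and $\langle a_k',g_j\rangle=\langle a_k,a_j\rangle$. So Lemma 6(ii) gives

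$$\dot Z_k=\Pi[a_k'(x)\dot x]\approx(\Omega Z)_k .$$

The norms of the remainders here and in (11) do not depend on $t$, because the distribution of $x(t)$ does not. Variation of constants gives $Z(t)\approx e^{t\Omega}Z(0)$, uniformly on $[0,1]$.

By Lemma 6(i), for each $t$ we may replace $g_j(x(t))$ in (11) by $g_j(W)$. Integrating, with dominated convergence for the norms of the remainders,

$$x(1)-W\approx V:=\sum_jg_j(W)\big((O-I_d)Z(0)\big)_j .$$

*The error.* Let $\delta=W-\xi$, so that $x(1)-\xi\approx\delta+V$. Theorem 2 gives $\|\delta\|^2\to2/\mathcal I$. Lemma 6(ii) and (4) give

$$\|V\|^2\to\operatorname{tr}\big[B(O-I_d)(O-I_d)^T\big]=2\operatorname{tr}\big[B(I_d-O)\big].$$

By (7), (4) and Lemma 7, $(Z_k(0),\delta)\to b_k/\sqrt{\mathcal I}$. Since $\delta=\Pi\delta$, Lemma 6(ii) then gives $(V,\delta)\to c^T(O-I_d)b$, where $c_j=\langle g_j,1\rangle/\sqrt{\mathcal I}$. Altogether,

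$$\limsup\frac\Delta p\le\frac2{\mathcal I}+2\operatorname{tr}\big[B(I_d-O)\big]+2c^T(O-I_d)b.\tag{12}$$

*The choice of rotation.* The right side of (12) is continuous in the $g_j$ for the graph norm of $D^*$. By Lemma 8(ii) and Gram–Schmidt, (12) therefore holds for all $g_j$ whose images $D^*g_j$ are orthonormal.

Now use the hypothesis $\varphi=\sum b_ja_j$. Since $D^*$ is one-to-one and $D^*1=\psi$, the function $\sum b_jg_j$ is the constant $1/\sqrt{\mathcal I}$. So $c=Bb$ and $b^TBb=1/\mathcal I$, and the right side of (12) collapses to

$$2\operatorname{tr}B-2\operatorname{tr}\big[(I_d-bb^T)BO\big].$$

Take a singular value decomposition $(I_d-bb^T)B=U_1\Sigma U_2^T$, and put $O=U_2U_1^T$. Since $|b|=1$, one singular value is zero, and the sign of the corresponding column of $U_2$ can be chosen to make $\det O=1$. The bound becomes $2\operatorname{tr}B-2\operatorname{tr}\Sigma=Q(B,b)$. □

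## 4. Application to Particular Error Laws.

*Proof of Corollary 4.* The inequalities are Lemma 10(i), since $\int\lambda^{-1}d\nu=1/\mathcal I$. Equality on the right means that $\nu$ is a point mass, that is, $L\psi=\lambda\psi$ for some $\lambda>0$. This reads $D^*(\psi'-\lambda)=0$, so $\psi'=\lambda$ on $G$. On each component of $G$, then, $\log f$ is a quadratic polynomial. Such an $f$ cannot vanish at a finite endpoint, so $G=\mathbb R$ and $f$ is normal. Conversely, for normal $f$ we have $\psi(x)=x/\sigma^2$ and $L\psi=\psi/\sigma^2$.

For the last statement, let $f_0$ be the standard normal density. Let $f$ be proportional to $f_0(x)(1+q^{-1/2}\cos qx)$, and let $q\to\infty$. Then $\mathcal I\to\infty$, the function $g=f_0/f$ tends uniformly to $1$, and $D^*g=xg$ stays bounded in $L^2(f)$. Fix $M>0$ and let $P=\mathbf 1_{[0,M\mathcal I]}(L)$. By Lemma 8(iii), $PD^*$ has norm at most $\sqrt{M\mathcal I}$. Hence

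$$\nu([0,M\mathcal I])^{1/2}=\frac{\|PD^*1\|_f}{\sqrt{\mathcal I}}\le\frac{\|D^*g\|_f}{\sqrt{\mathcal I}}+\sqrt M\,\|1-g\|_f\to0 .$$

So $s=\mathcal I/\lambda$ has mean one and tends to zero in probability. With $y_t=E[s^2/(s^2+t^2)]$,

$$\mathcal I\kappa(f)-1=K(s)-Es=\frac2\pi\int_0^\infty\big(-\log(1-y_t)-y_t\big)\,dt,$$

and $y_t\to0$ for each $t>0$. For $t\ge1$ we have $y_t\le1/(2t)$, so the integrand is at most $1/(4t^2)$. For $t\le1$, Markov's inequality gives $1-y_t\ge\frac12t^2/(t^2+4)$. Dominated convergence shows that $\mathcal I\kappa(f)\to1$. □

*Proof of Corollary 5.* Here $\psi=\varphi=\operatorname{sgn}$ and $\mathcal I=1$. For $t>0$, put $z=i/t$, and let $\zeta=\sqrt{1+4z}$ have positive real part. Then

$$\zeta=\cosh\alpha+i\sinh\alpha,\qquad\text{where }\alpha>0\text{ and } t=\frac2{\sinh\alpha\cosh\alpha}.$$

The function

$$u(x)=\frac{\operatorname{sgn}x}{z}\left(1-e^{(1-\zeta)|x|/2}\right)$$

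is bounded, has a bounded Lipschitz derivative, and solves $-u''+\psi u'+zu=\psi$ for $x\neq0$. Integrating by parts on the core of Lemma 8(i) shows that $u=(L+z)^{-1}\psi$. Therefore

$$\int\frac{\lambda}{\lambda+z}\,d\nu=1-z\int\psi uf=\frac2{1+\zeta}.$$

Taking real parts,

$$\int\frac{t^2\lambda^2}{1+t^2\lambda^2}\,d\nu=\frac{2(1+\cosh\alpha)}{(1+\cosh\alpha)^2+\sinh^2\alpha}=\frac1{\cosh\alpha}.$$

Substitute this in (3) and integrate by parts. The boundary term $t\log\cosh\alpha$ vanishes at both ends, and $t$ decreases as $\alpha$ increases, so

$$\kappa(f)=\frac2\pi\int_0^\infty t\tanh\alpha\,d\alpha=\frac4\pi\int_0^\infty\frac{d\alpha}{\cosh^2\alpha}=\frac4\pi.\qquad\square$$

*Remark.* For Laplace errors, one plane rotation already gives most of the gain. Take $g_1=1$ and $g_2=|x|$ in Lemma 9(ii). Then $a_1=\operatorname{sgn}x$, $a_2=x-\operatorname{sgn}x$, $b=(1,0)^T$ and $B=\begin{bmatrix}1&1\\1&2\end{bmatrix}$, so the constant drops from $2$ to $6-2\sqrt5\approx1.53$. In the other direction, the single function $a_1=x/\sqrt2$ in Lemma 9(i) gives the covariance bound $4-2\sqrt2$ quoted in the introduction.

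## References

[1] Y. Blau and T. Michaeli, The perception-distortion tradeoff, *Proc. IEEE Conf. on Computer Vision and Pattern Recognition* (2018), 6228–6237.

[2] J. Durbin, Some methods of constructing exact tests, *Biometrika* 48 (1961), 41–55.

[3] J. H. Elton and A. B. Gardner, Householder meets Student, arXiv:2206.05585 (2022).

[4] D. Freirich, T. Michaeli and R. Meir, A theory of the distortion-perception tradeoff in Wasserstein space, arXiv:2107.02555 (2021).

[5] M. Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, *Math. Nachr.* 147 (1990), 185–203.

[6] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[7] A. Q. Jaffe, N. Ignatiadis and B. Sen, Constrained denoising, empirical Bayes, and optimal transport, arXiv:2506.09986 (2025).

[8] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

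[9] E. V. Khmaladze, Distribution free testing for linear regression. Extension to general parametric regression, arXiv:2002.02594 (2020).

[10] F. J. O'Reilly and C. P. Quesenberry, The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests, *Ann. Statist.* 1 (1973), 74–83.

[11] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* 173 (2000), 361–400.

[12] E. J. G. Pitman, The estimation of the location and scale parameters of a continuous population of any given form, *Biometrika* 30 (1939), 391–421.

[13] M. Rosenblatt, Remarks on a multivariate transformation, *Ann. Math. Statist.* 23 (1952), 470–472.

[14] H. Theil, The analysis of disturbances in regression analysis, *J. Amer. Statist. Assoc.* 60 (1965), 1067–1079.
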